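\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{condition}{Condition}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}

\begin{document}
\title{Concavity-Like Non-Stationary Bandits Have Minimax Regret
$\tilde\Theta\big(d\,\kappa^{d/(d+4)}\sqrt{\min(\kappa,d)\,\Delta_T T}\big)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study bandit problems in which the actions are points of $\R^d$ and the unknown mean reward function passes through $\Delta_T$ episodes during $T$ rounds. The functions are smooth but need not be concave. They satisfy the ``concavity-like'' condition under which the Kiefer-Wolfowitz (KW) algorithm is usually analyzed, with condition number $\kappa$. We show that the minimax regret is $d\kappa^{d/(d+4)}\sqrt{\min(\kappa,d)\Delta_TT}$, up to logarithmic factors, and that it is attained without knowledge of $\Delta_T$. The factor in front of $\sqrt{\Delta_TT}$ has three regimes: i) it is $d\kappa^{3/2}$ for $\kappa\le d$, ii) it is $d^{3/2}\kappa$ for $d\le\kappa\le e^d$, and iii) it grows as $\kappa^{d/(d+4)}$ in each fixed dimension. In the first regime, and for a fixed function, KW with random directions is minimax optimal up to an absolute constant.
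\end{abstract}

\section{Introduction}
In a continuum-armed bandit problem, a player chooses a point $X_s\in\R^d$ at each time $s$ and receives a random reward with mean $f_s(X_s)$. The function $f_s$ is unknown and changes from time to time. The player wants to earn nearly as much as an oracle that always plays the current maximizer.

The classical tool for this task is the KW algorithm~\cite{kw}. Much of its appeal is that it does not need concavity. It is enough that the gradient points towards the maximizer $\theta$, in the sense that $(\theta-x)^\intercal\nabla f(x)\ge K_1\|x-\theta\|^2$. Singh and Banerjee~\cite{sb} worked under this condition. They proved that two variants of KW have regret $o(T)$ when the number of episodes is $o(T)$ and is known in advance.

This leaves open how small the regret can be on this class, what the lack of concavity costs, and whether KW is the right algorithm. We answer these questions by finding the minimax regret jointly in the horizon, the number of episodes, the dimension and the condition number.

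\section{Kiefer-Wolfowitz Algorithm with Random Directions}
Let $\B$ be the closed unit ball of $\R^d$. Let $\Omega\subseteq\B$ be closed and convex, and let $\Pi_\Omega$ be the projection onto it. The algorithm starts from any $x_1\in\Omega$. At time $s$ it draws $U_s$ uniformly from the unit sphere, plays $X_s=x_s+c_sU_s$, observes the reward $F_s$, and sets
\begin{align}\label{eq:kw}
x_{s+1}=\Pi_\Omega\Big(x_s+\beta_s\frac{d}{c_s}F_sU_s\Big).
\end{align}
If the mean reward is $f$, then the conditional mean of $(d/c_s)F_sU_s$ is $\E\nabla f(x_s+c_sV)$, where $V$ is uniform on $\B$~\cite{fkm}. With the constants $K_1,K_2$ of Section~\ref{sec:class} and a parameter $\rho\in(0,1]$, we take
\begin{align*}
\beta_s=\frac1{K_1(s+1)},\qquad c_s=\min\Big\{\rho,\Big(\frac{d^2}{K_1K_2s}\Big)^{1/4}\Big\}.
\end{align*}
We write $KW(\Omega,\rho,n)$ for the procedure that makes $n$ such steps and returns $x_{n+1}$.

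\section{Past Works and Contributions}
Cope~\cite{cope} showed that KW has regret of the optimal order $\sqrt T$ for a fixed function, with the dimension and the class constants held fixed. The non-stationary problem is that of~\cite{sb}. In optimization, the concavity-like condition is called the restricted secant inequality~\cite{zy}. With exact gradients, gradient descent is optimal under this inequality and a linear bound on the gradient~\cite{ge}. Noisy function values are treated in~\cite{acpt} under the related Polyak-\L ojasiewicz condition. To our knowledge, the optimal dependence on the condition number under noisy function values was not known in any dimension.

Much more is known for concave rewards. For a fixed function on the ball, the regret is $\tilde O(d^{3/2}\sqrt T)$ whatever the conditioning~\cite{fhlm}. This rate also holds against an adversary~\cite{bjlr}. There are lower bounds of order $d\sqrt T$~\cite{shamir} and $d^{4/3}\sqrt T$~\cite{rh}. Non-stationary strongly concave problems are studied in~\cite{bgz,wang,liu}. In particular,~\cite{liu} obtains the rate $d\sqrt{\Delta_TT}$ for fixed curvature constants and known $\Delta_T$.

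Let $\kappa=K_2/K_1$, where $K_2$ is the Lipschitz constant of the gradient, and put
\begin{align}\label{eq:Lambda}
\Lambda:=d\,\kappa^{d/(d+4)}\sqrt{\min(\kappa,d)}.
\end{align}
We prove that the minimax regret is $\Lambda\sqrt{\Delta_TT}$ up to logarithmic factors. Theorem~\ref{th:upper} gives the upper bound, for a rule that does not know $\Delta_T$. Theorem~\ref{th:lower} gives the lower bound, once $\kappa$ exceeds an absolute constant and the episodes are long enough. Up to absolute constants,
\begin{align*}
\Lambda\asymp\begin{cases}d\,\kappa^{3/2},&\kappa\le d,\\ d^{3/2}\kappa,& d\le\kappa\le e^d,\\ d^{3/2}\kappa^{d/(d+4)},&\kappa\ge e^d.\end{cases}
\end{align*}
Thus, in contrast with the concave case, a power of $\kappa$ is unavoidable in every dimension. For $d=1$ it is $\kappa^{1/5}$. The exponent $d/(d+4)$ is smaller than the exponent $1$ that we obtain from gradient steps alone. It is also smaller than the exponent $d/4$ given by covering methods such as~\cite{hoo}.

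We use several ideas of others. The algorithm of Section~\ref{sec:metric} is modeled on the Gaussian Newton methods of~\cite{lg,fhlm}, and sampling from a contracted exponential-weights distribution goes back to~\cite{bel}. Those analyses assume concavity, which we replace by the identity in Lemma~\ref{le:identity}. Gaussian smoothing was applied to star-convex optimization in~\cite{lv}. The passage to unknown $\Delta_T$ uses the reduction of Wei and Luo~\cite{wl}, with an optimistic index built as in~\cite{wang}. Our high-dimensional lower bound takes from Rajaraman and Han~\cite{rh} the idea of hiding the maximizer in a random tube, and of tracking the Fisher information about the tube direction by direction. The logarithmic profile and the hidden peak that we add are not concave, and they produce the dependence on $\kappa$.

\section{Non-stationary Maximization and Worst-Case Regret}
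The action set is $\mathcal D=2\B$. A sequence $f_1,\ldots,f_T$ from a class $\mathcal C$ is fixed before play starts. At time $s$, a possibly randomized allocation rule $\mathcal A$ chooses $X_s\in\mathcal D$ from its past observations, and receives a reward $F_s$. An \emph{episode} is a maximal time interval on which $f_s$ does not change. With $\theta(f)$ the maximizer of $f$, the worst-case regret is
\begin{align*}
\mathcal R(T,\Delta_T,\mathcal A)=\sup\ \E\sum_{s=1}^T\big[f_s(\theta(f_s))-f_s(X_s)\big].
\end{align*}
The supremum is over sequences with at most $\Delta_T$ episodes. The rule may use $d,T,K_1$ and $K_2$.

We write $L=\ln(ed\kappa T)$. The letter $C$ denotes an absolute constant that may change from line to line. The symbols $C_i$ and $\gamma_i$ denote fixed absolute constants, large and small respectively.

\section{Assumptions on the Function Class}\label{sec:class}
The class $\mathcal C$ consists of the differentiable $f:\R^d\to\R$ with $f(\mathcal D)\subseteq[0,1]$ that satisfy the next two conditions.

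\begin{condition}[Concavity-like]\label{co:cl}
There is $\theta=\theta(f)\in\B$ such that $(\theta-x)^\intercal\nabla f(x)\ge K_1\|x-\theta\|^2$ for all $x$.
\end{condition}
\begin{condition}[Smoothness]\label{co:sm}
$\|\nabla f(x)-\nabla f(y)\|\le K_2\|x-y\|$ for all $x,y$.
\end{condition}

By Condition~\ref{co:cl}, $f$ increases along every segment directed to $\theta$. The gap $g=f(\theta)-f$ is nonnegative and smooth, so
\begin{align}\label{eq:basic}
\frac{K_1}2\|x-\theta\|^2\le g(x)\le\frac{K_2}2\|x-\theta\|^2,\qquad\|\nabla g(x)\|^2\le2K_2\,g(x).
\end{align}
Since $g\le1$ on $\mathcal D$, we have $K_1\le1/2$, and hence $2K_2\le\kappa$.

\begin{condition}[Rewards]\label{co:noise}
Given the past and $X_s$, the reward $F_s$ lies in $[0,1]$ and has mean $f_s(X_s)$. Its law depends only on $X_s$ and $f_s(X_s)$.
\end{condition}

Conditions~\ref{co:cl} and~\ref{co:sm} correspond to Conditions 1, 2 and 5 of~\cite{sb}, with the three upper constants there merged into one. Condition~\ref{co:noise} is stronger than their variance bound. We do not impose their Condition~4 on the bias of finite differences, or any uniform bound on third derivatives.

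\section{Variants of the Kiefer-Wolfowitz Algorithm}
\subsection{KW with a learned metric ($KW_\Sigma$)}\label{sec:metric}
The procedure $KW_\Sigma(\Omega,\rho,n)$ has the same inputs as $KW(\Omega,\rho,n)$. Let $\delta(x)$ be the distance from $x$ to $\Omega$, and define
\begin{align*}
\chi(x)=(1-\delta(x)/\rho)^+,\qquad\varphi(x)=\chi(x)f(x)-\ln(1+\delta(x)/\rho).
\end{align*}
To \emph{evaluate} $\varphi$ at a point $x$ with $\delta(x)<\rho$, we play $x$ and substitute the reward for $f(x)$. If $\delta(x)\ge\rho$, then $\varphi(x)$ is known and nothing is played. In both cases the evaluation is unbiased. Put
\begin{align*}
N&=\frac{100\,dn\kappa}\rho,\qquad\ell=\ln N,\qquad c=\frac1{200\sqrt d\,\ell},\qquad\beta=\frac{\gamma_0}{\sqrt{dn\ell^3}},\\
H(v,z)&=\Big(\frac1c-c(\|z\|^2-d-1)\Big)z^\intercal v+(z^\intercal v)^2-\|v\|^2-\|z\|^2+d.
\end{align*}
The procedure keeps a Gaussian density $p_s=\mathcal N(\mu_s,\Sigma_s)$, with $p_1=\mathcal N(0,I)$. At step $s=1,\ldots,n$ it draws $z_s\sim\mathcal N(0,I)$ and obtains an evaluation $Y_s$ of $\varphi$ at $X_s=\mu_s+c\Sigma_s^{1/2}z_s$. It sets $\bar Y_s=Y_s$ if $\beta|Y_s|(1+\|z_s\|^2)\le1/4$, and $\bar Y_s=0$ otherwise. Then
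\begin{align}\label{eq:update}
p_{s+1}(y)\propto p_s(y)\exp\Big(\beta\bar Y_sH\big(\Sigma_s^{-1/2}(y-\mu_s),z_s\big)-\frac{\|y\|^2}{2n}\Big).
\end{align}
The output is chosen uniformly from $X_1,\ldots,X_n$.

We have $\beta\bar Y_sH(v,z_s)=b_s^\intercal v+v^\intercal G_sv-\operatorname{tr}G_s$, where
\begin{align*}
b_s=\beta\bar Y_s\Big(\frac1c-c(\|z_s\|^2-d-1)\Big)z_s,\qquad G_s=\beta\bar Y_s(z_sz_s^\intercal-I),\qquad\|G_s\|\le\frac14.
\end{align*}
So $p_{s+1}$ is again Gaussian, with
\begin{align*}
\Sigma_{s+1}^{-1}=\Sigma_s^{-1/2}(I-2G_s)\Sigma_s^{-1/2}+I/n,\qquad\mu_{s+1}=\mu_s+\Sigma_{s+1}\big(\Sigma_s^{-1/2}b_s-\mu_s/n\big).
\end{align*}
In particular $\Sigma_s\preceq nI$ for all $s$. The second recursion is a KW step with constant gain in the metric $\Sigma_{s+1}$.

\subsection{KW in shrinking phases ($KW_{\rm ph}$)}\label{sec:phases}
Let $m=\kappa^{2/(d+4)}$ and $\Gamma=C_2\Lambda L^5$. A phase starts with a closed convex set $\Omega\subseteq\B$ and a level $\epsilon$. Initially $\Omega=\B$ and $\epsilon=\min(1,2K_2)$. The phase lasts $\lceil\Gamma^2/\epsilon^2\rceil$ rounds. If this number exceeds $T$, the rule plays a point of $\Omega$ for the rest of the horizon. Otherwise it sets
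\begin{align*}
\rho=\sqrt{\frac\epsilon{2K_2}},\qquad\eta=\frac\epsilon{16(d+1)},\qquad\lambda=\frac\rho{16(d+1)},\qquad
r=\begin{cases}\rho/2,&m<2,\\ \lambda(m-1)/2,&m\ge2,\end{cases}
\end{align*}
and performs two steps.
\begin{enumerate}
\item \emph{Localization.} Let $n=\lceil C_1d^2\min(\kappa,d)L^5/(K_1r^2)^2\rceil$. Make $\lceil50L\rceil$ runs of $KW(\Omega,\rho,n)$ if $\kappa\le d$, and of $KW_\Sigma(\Omega,\rho,n)$ otherwise. Pick an output $\hat x$ that is within $2r/3$ of more than half of the outputs. Let $\Omega_1=\Omega\cap(\hat x+r\B)$.
\item \emph{Search.} If $m<2$, let $\Omega'=\Omega_1$. If $m\ge2$, take a maximal $\lambda$-separated subset of $\Omega_1$ and play each of its points $\lceil5L/\eta^2\rceil$ times. For $x\in\Omega_1$, let $\hat f(x)$ be the average reward at a nearest such point. Let $\Omega'$ be the closed convex hull of
\begin{align}\label{eq:Theta}
\Theta=\big\{y\in\Omega_1:\ \hat f((1-t)x+ty)\ge\hat f(x)-4\eta\ \text{ for all }x\in\Omega_1,\ t\in[0,1]\big\}.
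\end{align}
\end{enumerate}
Unused rounds of the phase are spent at a point of $\Omega$. If no $\hat x$ exists or one of these sets is empty, we take $\Omega'=\Omega$. The next phase starts with $(\Omega',\epsilon/2)$. Since $\rho\le1$, all actions lie in $\mathcal D$. We make no claim about the computational cost of~\eqref{eq:Theta}.

\subsection{Trade-off in choosing the radius $r$}
The following rough count explains the choice of $m$. A peak of height $\epsilon$ may have width as small as $\rho$. At distance $m\rho$ from it, Condition~\ref{co:cl} guarantees a signal of only about $\epsilon m^2/\kappa$. Following the gradient down to this distance therefore takes about $\kappa^2/(m^4\epsilon^2)$ samples. Searching the remaining ball takes about $m^d/\epsilon^2$ samples. The two costs agree when $m^{d+4}=\kappa^2$.

\section{Results for the Stationary Case, $f_s\equiv f$}
In this section $f\in\mathcal C$ is fixed, $\theta$ is its maximizer and $g=f(\theta)-f$.

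\begin{lemma}\label{le:kw}
Let $\theta\in\Omega$ and $\alpha_n=d\sqrt\kappa/(K_1\sqrt n)$. The output of $KW(\Omega,\rho,n)$ satisfies
\begin{align}\label{eq:kwerr}
\E\|x_{n+1}-\theta\|^2\le3\alpha_n+\frac{\alpha_n^2}{\kappa\rho^2}.
\end{align}
Moreover, the regret of $KW(\B,1,T)$ is at most $6d\kappa^{3/2}\sqrt T$.
\end{lemma}
\begin{proof}
We apply Condition~\ref{co:cl} at the perturbed point. Since $\E V=0$, for every $x$ and every $c>0$,
\begin{align*}
(\theta-x)^\intercal\E\nabla f(x+cV)&=\E(\theta-x-cV)^\intercal\nabla f(x+cV)+c\,\E V^\intercal\big(\nabla f(x+cV)-\nabla f(x)\big)\\
&\ge K_1\|x-\theta\|^2-K_2c^2.
\end{align*}
Let $e_s=\E\|x_s-\theta\|^2$. By~\eqref{eq:kw}, $e_{s+1}\le(1-2\beta_sK_1)e_s+2\beta_sK_2c_s^2+\beta_s^2d^2/c_s^2$. Hence
\begin{align*}
s(s+1)e_{s+1}-(s-1)se_s\le2\kappa sc_s^2+\frac{d^2}{K_1^2c_s^2}\le\frac{3d\sqrt{\kappa s}}{K_1}+\frac{d^2}{K_1^2\rho^2}.
\end{align*}
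Summing over $s\le n$ gives~\eqref{eq:kwerr}.

For $\rho=1$, this and $e_{n+1}\le4$ give $e_{n+1}\le4\alpha_n$. Also $c_s^2\le\alpha_s$. The expected gap at time $s\ge2$ is therefore at most $\frac{K_2}2(e_s+c_s^2)\le\frac52d\kappa^{3/2}/\sqrt{s-1}$. At time $1$ it is at most $1$. Summing proves the second claim.
\end{proof}

\begin{lemma}\label{le:identity}
Let $\varphi$ be Lipschitz, $z\sim\mathcal N(0,I)$, $X=\mu+c\Sigma^{1/2}z$ and $v=\Sigma^{-1/2}(y-\mu)$. Then
\begin{align*}
\E\big[\varphi(X)H(v,z)\big]=\E\big[(1+cz^\intercal v)\,(y-X)^\intercal\nabla\varphi(X)\big].
\end{align*}
\end{lemma}
\begin{proof}
Let $\phi(z)=\varphi(\mu+c\Sigma^{1/2}z)$ and $J(z)=(1+cz^\intercal v)(v/c-z)$. The right side is $\E[J^\intercal\nabla\phi]$. By Gaussian integration by parts, this equals $\E[\phi\,(z^\intercal J-\operatorname{div}J)]$. Now
\begin{align*}
z^\intercal J=(1+cz^\intercal v)(z^\intercal v/c-\|z\|^2),\qquad\operatorname{div}J=\|v\|^2-cz^\intercal v-d(1+cz^\intercal v),
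\end{align*}
and the difference of these is $H(v,z)$.
\end{proof}

\begin{lemma}\label{le:sigma}
Let $\theta\in\Omega$ and $w(x)=\min\{1,K_1\|x-\theta\|^2\}$. If $\gamma_0$ is small enough, then with probability at least $3/4$ the output $\hat X$ of $KW_\Sigma(\Omega,\rho,n)$ satisfies $w(\hat X)\le Cd^{3/2}\ell^{5/2}/\sqrt n$.
\end{lemma}
\begin{proof}
The function $\delta$ is convex and vanishes at $\theta$, so $(x-\theta)^\intercal\nabla\delta(x)\ge\delta(x)$. Also $f\ge0$ wherever $\chi>0$. Thus, for almost every $x$,
\begin{align}\label{eq:radial}
(\theta-x)^\intercal\nabla\varphi(x)\ge\chi(x)K_1\|x-\theta\|^2+\frac{\delta(x)}{\rho+\delta(x)}\ge\frac{w(x)}3.
\end{align}
For the last step, consider $\delta\le\rho/2$ and $\delta>\rho/2$ separately. The Lipschitz constant of $\varphi$ is at most $3K_2+2/\rho\le N$.

For the analysis, draw $\theta'$ uniformly from the cube of side $N^{-3}$ centered at $\theta$, independently of the run. Then $\|\theta'-\theta\|\le N^{-2}$. Define
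\begin{align*}
v_s=\Sigma_s^{-1/2}(\theta'-\mu_s),\qquad\Phi_s=-\ln p_s(\theta').
\end{align*}
Let $\tau$ be the first $s\le n$ with $\|v_s\|^2>400d\ell$, and let $\tau=n+1$ if there is none. Write $\E_s$ for expectation given $\theta'$ and the steps before $s$.

\emph{One step.} We have $-\frac12\ln(1-2t)-t\le2t^2$ for $|t|\le1/4$. So the logarithm of the normalizing integral in~\eqref{eq:update} is at most
\begin{align*}
\tfrac12b_s^\intercal(I-2G_s)^{-1}b_s-\tfrac12\ln\det(I-2G_s)-\operatorname{tr}G_s\le\|b_s\|^2+2\|G_s\|_F^2.
\end{align*}
It follows that
\begin{align}\label{eq:onestep}
\Phi_{s+1}-\Phi_s\le-\beta\bar Y_sH(v_s,z_s)+\|b_s\|^2+2\|G_s\|_F^2+1/n.
\end{align}

Suppose that $s<\tau$. Since $\Sigma_s\preceq nI$, we have $\|X_s-\theta'\|\le N(1+\|z_s\|)$. Hence $|Y_s|\le C\ell+\ln(1+\|z_s\|)$, and $\E_sY_s^8\le(C\ell)^8$. Also
\begin{align*}
\big(\E_sH(v_s,z_s)^2\big)^{1/2}\le C\big(\|v_s\|/c+cd\|v_s\|+\|v_s\|^2+d\big)\le Cd\ell^{3/2}.
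\end{align*}
The truncation rule gives $|Y_s-\bar Y_s|\le4\beta Y_s^2(1+\|z_s\|^2)$. By H\"older's inequality,
\begin{align}\label{eq:second}
\E_s\big[\|b_s\|^2+2\|G_s\|_F^2+\beta|Y_s-\bar Y_s|\,|H(v_s,z_s)|\big]\le C\beta^2d^2\ell^4.
\end{align}

Next put $D=(\theta'-X_s)^\intercal\nabla\varphi(X_s)+1/N$ and $\xi=cz_s^\intercal v_s$. By~\eqref{eq:radial} and the Lipschitz bound,
\begin{align*}
0\le w(X_s)/3\le D\le2N^2(1+\|z_s\|).
\end{align*}
The variable $\xi$ is centered Gaussian with variance at most $1/(100\ell)$. So the event $\{\xi<-1/2\}$ has conditional probability at most $N^{-12}$. Lemma~\ref{le:identity} and H\"older's inequality give
\begin{align}\label{eq:drift}
\E_s[Y_sH(v_s,z_s)]=\E_s[(1+\xi)D]-\frac1N
\ge\frac{\E_sD}2-\E_s\big[|\xi|D\,\mathbf 1\{\xi<-\tfrac12\}\big]-\frac1N
\ge\frac{\E_sw(X_s)}6-\frac CN.
\end{align}
The constants in~\eqref{eq:second} and~\eqref{eq:drift} do not depend on $\gamma_0$. We choose $\gamma_0$ so that $n(C\beta/N+C\beta^2d^2\ell^4)\le d\ell$. Summing~\eqref{eq:onestep} over $s<\tau$ and using $\Phi_1\le d+1$, we get
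\begin{align}\label{eq:sum}
\E\Phi_\tau+\frac\beta6\,\E\sum_{s<\tau}w(X_s)\le d\ell+d+2.
\end{align}

\emph{Control of $v_\tau$.} The point $\theta'$ is independent of $p_s$ and has density at most $N^{3d}$. Therefore, for each fixed $s$,
\begin{align*}
\E e^{\|v_s\|^2/4-\Phi_s}\le N^{3d}\,\E\int p_s(y)\,e^{\|\Sigma_s^{-1/2}(y-\mu_s)\|^2/4}\,\mathrm dy=N^{3d}2^{d/2}.
\end{align*}
Summing over $s\le n+1$ and applying Jensen's inequality gives $\E[\|v_\tau\|^2/4-\Phi_\tau]\le4d\ell+d/2$. We add this to~\eqref{eq:sum}. Since $\ell\ge4$,
\begin{align*}
\frac14\E\|v_\tau\|^2+\frac\beta6\,\E\sum_{s<\tau}w(X_s)\le6d\ell.
\end{align*}
By Markov's inequality, $\Pp(\tau\le n)\le0.06$ and $\Pp\big(\tau=n+1,\ w(\hat X)>360d\ell/(\beta n)\big)\le0.1$. This proves the lemma.
\end{proof}

\subsection{Regret analysis with fixed $f$}
\begin{lemma}\label{le:phases}
For suitable $C_1$ and $C_2$, the rule $KW_{\rm ph}$ satisfies, with probability at least $1-e^{-4L}$,
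\begin{align*}
g(X_t)\le6\Gamma/\sqrt t\qquad\text{for all }t\le T.
\end{align*}
\end{lemma}
\begin{proof}
Call $(\Omega,\epsilon)$ \emph{correct} if $\theta\in\Omega$ and $g\le\epsilon$ on $\Omega$. The initial pair is correct by~\eqref{eq:basic}. Consider a phase of length at most $T$ that starts from a correct pair. We show that its two steps fit in the allotted rounds, and that $(\Omega',\epsilon/2)$ is correct with probability at least $1-e^{-5L}$.

\emph{Number of rounds.} Since $m\le\sqrt\kappa$, we have $r^2\le\kappa\rho^2$, and so $K_1r^2\le1$. Note that $\kappa/m^2=\kappa^{d/(d+4)}$. If $m<2$, then $K_1r^2=\epsilon/(8\kappa)\ge\epsilon m^2/(32\kappa)$. If $m\ge2$, then $d\le2\log_2\kappa\le3L$ and $r\ge\lambda m/4$. In both cases
\begin{align*}
K_1r^2\ge\frac\epsilon{CL^2\kappa^{d/(d+4)}}.
\end{align*}
Localization thus takes at most $CC_1\Lambda^2L^{10}/\epsilon^2$ rounds. By a volume comparison, the separated set has at most $(1+2r/\lambda)^d=m^d=\kappa^{2d/(d+4)}$ points. The search thus takes at most $C\Lambda^2L/\epsilon^2$ rounds. Both steps fit if $C_2$ is large enough in terms of $C_1$.

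\emph{Localization.} We have $n\le T$ and $\epsilon\ge T^{-1/2}$. Hence $\rho\ge1/(\kappa T)$ and $\ell\le CL$. For large $C_1$, each run ends within $r/3$ of $\theta$ with probability at least $3/4$. For $KW$ this follows from~\eqref{eq:kwerr} and Markov's inequality, because $\alpha_n\le r^2/\sqrt{C_1}\le\kappa\rho^2$. For $KW_\Sigma$ it follows from Lemma~\ref{le:sigma}, whose bound is then below $K_1r^2/9<1$.

By Hoeffding's inequality, more than half of the runs succeed, except with probability $e^{-6L}$. In that event $\hat x$ exists and is within $2r/3$ of a successful output. So $\theta\in\Omega_1$.

\emph{Search.} If $m<2$, then $g\le\frac{K_2}2(2r)^2\le\epsilon/2$ on $\Omega_1$, as required. Let $m\ge2$. Except with probability $2\kappa^2e^{-10L}$, all the averages are within $\eta$ of their means. By~\eqref{eq:basic}, $\|\nabla f\|\le\sqrt{2K_2\epsilon}=\eta/\lambda$ on the convex set $\Omega_1$. Hence $|\hat f-f|\le2\eta$ on $\Omega_1$.

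Since $f$ increases towards $\theta$, we have $\theta\in\Theta$. Moreover, every $y\in\Theta$ satisfies
\begin{align*}
g((1-t)x+ty)\le g(x)+8\eta\qquad(x\in\Omega_1,\ t\in[0,1]).
\end{align*}
By Carath\'eodory's theorem, each point of the convex hull of $\Theta$ is reached from $\theta$ by at most $d+1$ such moves, the first with $t=1$. Therefore $g\le8(d+1)\eta=\epsilon/2$ on $\Omega'$.

\emph{Gap of the actions.} There are at most $T$ phases, so all pairs are correct with probability at least $1-e^{-4L}$. In a phase with pair $(\Omega,\epsilon)$, all actions lie in $\Omega+\rho\B$. By~\eqref{eq:basic}, $\sqrt g$ is $\sqrt{K_2/2}$-Lipschitz, so these actions have $g\le3\epsilon$. The phase ends by time $2\Gamma^2\epsilon^{-2}\sum_{i\ge0}4^{-i}\le4\Gamma^2/\epsilon^2$. Thus $\epsilon\le2\Gamma/\sqrt t$ for every time $t$ in it.
\end{proof}

\section{Regret Analysis for the Non-Stationary Case}
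We use the following result, which holds for arbitrary action sets and rewards in $[0,1]$.

\begin{fact}[Wei and Luo {\cite[Theorem 2]{wl}}]\label{fa:wl}
Suppose that a rule outputs an index $I_t\in[0,1]$ before each round $t$. Suppose that for some $A\ge1$ and every fixed $f\in\mathcal C$, with probability at least $1-T^{-3}$,
\begin{align*}
I_t\ge\max_{\mathcal D}f\quad\text{and}\quad\sum_{s\le t}(I_s-F_s)\le A\sqrt t\qquad\text{for all }t\le T.
\end{align*}
Then their algorithm MASTER, which runs copies of this rule and does not use $\Delta_T$, has expected regret at most $CA\sqrt{\Delta_TT}\,\ln^C(eT)$ on every sequence with at most $\Delta_T$ episodes.
\end{fact}

This is their theorem for the non-stationarity measure $\mathbf 1\{f_t\ne f_{t+1}\}$. With this measure, the two inequalities in their Assumption~1 hold trivially once a change has occurred. So the assumption needs to be checked only for fixed $f$.

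\begin{theorem}\label{th:upper}
Under Conditions~\ref{co:cl}--\ref{co:noise} there is an allocation rule $\mathcal A$ such that, simultaneously for all $\Delta_T\ge1$,
\begin{align*}
\mathcal R(T,\Delta_T,\mathcal A)\le C\,d\,\kappa^{d/(d+4)}\sqrt{\min(\kappa,d)\,\Delta_TT}\ \ln^C(ed\kappa T).
\end{align*}
\end{theorem}
\begin{proof}
Equip $KW_{\rm ph}$ with the indices $I_1=1$ and $I_{t+1}=\min\{1,\frac1t\sum_{s\le t}F_s+13\Gamma/\sqrt t\}$. Fix $f$, and let $f^\star=f(\theta)$. By Lemma~\ref{le:phases} and Azuma's inequality, with probability at least $1-T^{-3}$ we have, for all $t\le T$,
\begin{align*}
\sum_{s\le t}g(X_s)\le12\Gamma\sqrt t,\qquad\Big|\sum_{s\le t}(F_s-f(X_s))\Big|\le\Gamma\sqrt t.
\end{align*}
On this event, $f^\star\le I_{t+1}\le f^\star+14\Gamma/\sqrt t$ and $\sum_{s\le t}(f^\star-F_s)\le13\Gamma\sqrt t$. So Fact~\ref{fa:wl} applies with $A=42\Gamma$.
\end{proof}

\section{Lower Bound on the Regret of Every Allocation Rule}
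In this section the rewards are Bernoulli. The hard functions have a peak of height $\epsilon$ standing on a gentle slope. In high dimension, the slope is hidden in a random tube, as in~\cite{rh}. We assume that
\begin{align}\label{eq:range}
\kappa\ge\kappa_0,\qquad K_1\le\gamma_1/32,\qquad T/\Delta_T\ge d^3(\kappa+1/K_1)^2.
\end{align}
The absolute constants $\gamma_1$, $\kappa_0\ge e^8$, $\gamma_2\le10^{-3}$ and $\gamma_3\le1/3$ are chosen below, in this order. The bound on $K_1$ only serves to keep the mean rewards away from $0$ and $1$. Let $n=\lfloor T/\Delta_T\rfloor$.

\subsection{The hard functions}
We treat two choices of parameters together:
\begin{align*}
&\text{(A) any }d:&&p=d,\quad q=0,&&k=1,&&\nu=\gamma_3\kappa^{-2/(d+4)};\\
&\text{(B) }d\ge\ln\kappa:&&p=\lfloor d/2\rfloor,\quad q=\lceil d/2\rceil,&&k=\min(d,\kappa/\kappa_0),&&\nu=\gamma_3.
\end{align*}
In case (B) we have $q\ge4$ and $p\ge d/3$. In both cases set
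\begin{align}\label{eq:params}
h=\gamma_2d\sqrt{k/n},\qquad R=\sqrt{\gamma_1h/K_1},\qquad\epsilon=h\nu^2\kappa/\kappa_0.
\end{align}
Write $x=Ry$ with $y=(a,b)\in\R^p\times\R^q$. Draw $u\sim\mathcal N(0,I_p/p)$. Independently, draw a $q\times p$ matrix $W$ with independent $\mathcal N(0,1/q)$ entries. In case (A), $b$ and $W$ are absent. Let $\vartheta=(u,Wu)$.

Fix a smooth nondecreasing function $\zeta$ that is $0$ on $[0,1/2]$ and $1$ on $[1,\infty)$. Define
\begin{align*}
Q(y)&=k\|b-Wa\|^2+\max\{1,\ 26+\|a\|^2-2a^\intercal u\},\\
g_0(y)&=h\big[\ln Q(y)+\psi(y)\big],\qquad\psi(y)=\|y\|^2\zeta(\|y\|/2000),\\
f(x)&=\tfrac34-g_0(y)-\epsilon\,\zeta(\|y-\vartheta\|/\nu),\qquad f^\circ(x)=\max\big\{\tfrac14,\ \tfrac34-g_0(y)-\epsilon\big\}.
\end{align*}
The function $f^\circ$ is a version of $f$ without the peak, and always lies in $[1/4,3/4]$.

Call $(u,W)$ \emph{regular} if $\|u\|\le5$ and $\|W\|\le50$. We have $\E\|u\|^2=1$, and Gordon's bound gives $\E\|W\|\le(\sqrt p+\sqrt q)/\sqrt q\le2$~\cite{versh}. So $(u,W)$ is regular with probability at least $0.92$.

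\begin{lemma}\label{le:member}
For suitable $\gamma_1,\kappa_0,\gamma_2$ and every regular $(u,W)$, the function $f$ is infinitely differentiable and belongs to $\mathcal C$, with $\theta(f)=R\vartheta$. On $\mathcal D$ we have $f\in[1/4,3/4]$ and $|f-f^\circ|\le\epsilon$. At points of $\mathcal D$ with $\|y-\vartheta\|\ge\nu$, we have $f=f^\circ$ and $f(\theta(f))-f\ge\epsilon$.
\end{lemma}
\begin{proof}
Let $e=y-\vartheta=(e_a,e_b)$, and note that $\|\vartheta\|\le255$. Regularity gives $Q(y)=Q(\vartheta)+Q_0(e)$, where $Q(\vartheta)=26-\|u\|^2\in[1,26]$ and
\begin{align*}
Q_0(e)=k\|e_b-We_a\|^2+\|e_a\|^2,\qquad\|e\|^2/C\le Q_0(e)\le Ck\|e\|^2.
\end{align*}
Thus $e^\intercal\nabla\ln Q=2Q_0/Q\ge\min(1,\|e\|^2)/C$.

The gradient of $\psi$ is a nonnegative multiple of $y$, and vanishes for $\|y\|\le1000$. Hence $e^\intercal\nabla\psi\ge0$ everywhere. For $\|y\|\ge2000$ we have $e^\intercal\nabla\psi=2e^\intercal y\ge\|e\|^2$. Together these give $e^\intercal\nabla g_0\ge\gamma_1h\|e\|^2$ for an absolute $\gamma_1>0$. The term $\zeta(\|e\|/\nu)$ is nondecreasing along rays from $\vartheta$. So Condition~\ref{co:cl} holds with constant $\gamma_1h/R^2=K_1$.

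Since $\|\nabla^2Q\|\le Ck$, $\|\nabla Q\|^2\le CkQ_0$ and $Q\ge1$, the Hessian of $\ln Q$ has norm at most $Ck$. The Hessians of $\psi$ and of $\zeta(\|e\|/\nu)$ have norms at most $C$ and $C/\nu^2$. Therefore
\begin{align*}
\|\nabla^2f\|\le C\,\frac{hk+\epsilon/\nu^2}{R^2}\le\frac{2C}{\gamma_1\kappa_0}K_2,
\end{align*}
which is at most $K_2$ for large $\kappa_0$.

Finally,~\eqref{eq:range} gives $h\le2\gamma_2/(\kappa+1/K_1)$. So $R^2\le2\gamma_1\gamma_2$, and $R\vartheta\in\B$ for small $\gamma_2$. Since $Q\le Ck(1+\|y\|^2)$, on $\mathcal D$ we have
\begin{align*}
0\le g_0+\epsilon\le h\ln(C\kappa)+8K_1/\gamma_1+h\kappa\le1/2
\end{align*}
for small $\gamma_2$. The remaining claims follow, because $g_0$ is nonnegative and is minimized at $\vartheta$.
\end{proof}

\subsection{Information gathered without the peak}
Fix a deterministic rule for $n$ rounds, and write its actions as $X_s=R(a_s,b_s)$. Let $\Pp^\circ$ be the joint law of $(u,W)$ and the rewards when the mean reward is $f^\circ$. Here we do not condition on regularity.

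\begin{lemma}\label{le:info}
There are a $\sigma$-field $\mathcal G$ that determines all the actions, and a $\mathcal G$-measurable orthogonal projection $P$ on $\R^p$, such that
\begin{align*}
\Pp^\circ(\operatorname{rank}P<p/2)\le0.02,\qquad
\E^\circ\,\mathrm{KL}\big(\operatorname{law}(Pu\mid\mathcal G)\,\big\|\,\mathcal N(0,P/p)\big)\le d/50.
\end{align*}
In case (A), $P=I$.
\end{lemma}
\begin{proof}
Let $\mathcal L_s(u,W)$ be the likelihood of the first $s$ rewards. It is bounded, bounded away from zero, and Lipschitz in $(u,W)$. Let $S_s=\nabla_W\ln\mathcal L_s$ and $V_s=\nabla_u\ln\mathcal L_s$, evaluated at the true parameters. These gradients exist almost surely. The increment of each is the corresponding gradient of $f^\circ(X_s)$, multiplied by
\begin{align}\label{eq:score}
\frac{F_s-f^\circ(X_s)}{f^\circ(X_s)(1-f^\circ(X_s))}.
\end{align}
Given the parameters and the past,~\eqref{eq:score} has mean zero and variance at most $6$.

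\emph{Case (A).} We have $\|\nabla_uf^\circ\|\le2h\|a\|/Q\le2h(1+2\|u\|)$. Indeed, $Q\ge1$ always, and $Q\ge\|a\|$ when $\|a\|\ge1+2\|u\|$. Since $\E(1+2\|u\|)^2\le9$, we obtain, with $P=I$,
\begin{align}\label{eq:V}
\E^\circ\|PV_n\|^2\le216h^2n/k.
\end{align}

\emph{Case (B).} We prove~\eqref{eq:V} with the help of an observer who sees the rewards and is also shown parts of $(u,W)$. The rule itself is unchanged. Let $\mathcal H$ be the observer's current information, and start with $P=I$. Before round $s$, repeat the following for as long as possible. If some unit vector $e$ in the range of $P$ has
\begin{align}\label{eq:reveal}
\E^\circ\big[\|S_{s-1}e\|^2\,\big|\,\mathcal H\big]>q^2,
\end{align}
choose one such $e$ in an $\mathcal H$-measurable way, reveal $We$ and $u^\intercal e$, and replace $P$ by $P-ee^\intercal$.

Each revealed direction is determined by earlier information. Hence, at every stage, the conditional law of $(Pu,WP)$ given $\mathcal H$ is its Gaussian prior reweighted by the current likelihood.

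Let $P_s$ be the projection in force at round $s$. We claim that
\begin{align}\label{eq:hardy}
\E^\circ\bigg[\frac{\|P_sa_s\|^2}{\|b_s-Wa_s\|^2}\,\bigg|\,\mathcal H\bigg]\le12,
\end{align}
where the ratio is read as $0$ if $P_sa_s=0$. Suppose that $P_sa_s\neq0$. Put $e=P_sa_s/\|P_sa_s\|$ and $Z=We\in\R^q$. The ratio equals $\|Z-z_0\|^{-2}$, where $z_0=(b_s-W(I-P_s)a_s)/\|P_sa_s\|$ is $\mathcal H$-measurable.

In the next two displays, expectations are conditional on $\mathcal H$. The gradient in $Z$ of the logarithm of the conditional density is $\omega=S_{s-1}e-qZ$. Integration by parts gives $\E^\circ[\omega^\intercal Z]=-q$. Since~\eqref{eq:reveal} fails for $e$,
\begin{align*}
q^2\ge\E^\circ\|\omega+qZ\|^2\ge\E^\circ\|\omega\|^2-2q^2.
\end{align*}
The field $(Z-z_0)/\|Z-z_0\|^2$ has divergence $(q-2)\|Z-z_0\|^{-2}$. This is integrable, since $q\ge4$ and $Z$ has a bounded density. A second integration by parts, as in the proof of Hardy's inequality, gives
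\begin{align*}
(q-2)\,\E^\circ\|Z-z_0\|^{-2}=-\E^\circ\frac{\omega^\intercal(Z-z_0)}{\|Z-z_0\|^2}\le\big(3q^2\,\E^\circ\|Z-z_0\|^{-2}\big)^{1/2}.
\end{align*}
As $3q^2/(q-2)^2\le12$, this proves~\eqref{eq:hardy}.

Since $Q\ge1+k\|b-Wa\|^2$, the gradients satisfy
\begin{align*}
\|(\nabla_Wf^\circ)P\|_F\le\frac{2h\|Pa\|}{\|b-Wa\|},\qquad\|P\nabla_uf^\circ\|\le\frac{h\|Pa\|}{\sqrt k\,\|b-Wa\|}.
\end{align*}
By~\eqref{eq:score} and~\eqref{eq:hardy}, each reward raises $\E^\circ\|SP\|_F^2$ by at most $288h^2$. It raises $\E^\circ\|PV\|^2$ by at most $72h^2/k$. A revelation cannot increase $\|PV\|$, so~\eqref{eq:V} holds for the final projection $P=P_n$.

A revelation in direction $e$ lowers $\|SP\|_F^2$ by $\|Se\|^2$, whose conditional mean exceeds $q^2$. The quantity $\|SP\|_F^2$ starts at zero and stays nonnegative. Hence the expected number of revelations is at most $288h^2n/q^2\le1152\gamma_2^2d$. By Markov's inequality, there are more than $p/2$ of them with probability at most $6912\gamma_2^2\le0.02$.

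\emph{Both cases.} Let $\mathcal G$ be generated by the rewards, the revealed values and $W$. Given $\mathcal G$, the law of $Pu$ is $\mathcal N(0,P/p)$ reweighted by $\mathcal L_n$. The Gaussian logarithmic Sobolev inequality~\cite{gross} states that $\mathrm{KL}(\pi\|\pi_0)\le\frac{\sigma^2}2\E_\pi\|\nabla\ln(\mathrm d\pi/\mathrm d\pi_0)\|^2$ for $\pi_0=\mathcal N(0,\sigma^2I)$. So the expected divergence is at most $\E^\circ\|PV_n\|^2/(2p)$. By~\eqref{eq:V} and~\eqref{eq:params}, this is at most $324\gamma_2^2d\le d/50$.
\end{proof}

\subsection{Regret}
\begin{theorem}\label{th:lower}
There is an absolute constant $\gamma>0$ with the following property. Under~\eqref{eq:range} and with Bernoulli rewards, every allocation rule $\mathcal A$, even one that knows $\Delta_T$, satisfies
\begin{align*}
\mathcal R(T,\Delta_T,\mathcal A)&\ge\gamma\,d\,\kappa^{d/(d+4)}\sqrt{\Delta_TT}&&\text{for all }d,\\
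\mathcal R(T,\Delta_T,\mathcal A)&\ge\gamma\,d\,\kappa\sqrt{\min(\kappa,d)\,\Delta_TT}&&\text{for }d\ge\ln\kappa.
\end{align*}
In particular, $\mathcal R(T,\Delta_T,\mathcal A)\ge\gamma\Lambda\sqrt{\Delta_TT/\ln\kappa}$ for all $d$.
\end{theorem}
\begin{proof}
We first consider $n$ rounds and a deterministic rule. Call round $s$ a \emph{visit} if $\|X_s/R-\vartheta\|<\nu$. Let $M=\min\{n/2,\,1/(300\epsilon^2)\}$, and let $\mathcal E$ be the event that there are more than $M$ visits.

\emph{Visits are rare under $\Pp^\circ$.} Take $\mathcal G$ and $P$ from Lemma~\ref{le:info}, and suppose that $p'=\operatorname{rank}P\ge p/2$. On $\mathcal E$, the point $Pu$ lies in more than $M$ of the $n$ balls of radius $\nu$ centered at the points $Pa_s$. These balls are determined by $\mathcal G$.

The unit ball of $\R^{p'}$ has volume at most $(2\pi e/p')^{p'/2}$. So under $\mathcal N(0,P/p)$, each of our balls has mass at most $(ep/p')^{p'/2}\nu^{p'}\le(3\nu)^{p'}$. By Markov's inequality and~\eqref{eq:params}, the set of points that lie in more than $M$ balls has mass at most
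\begin{align*}
(2+300n\epsilon^2)(3\nu)^{p'}\le(2+d^3\kappa^2\nu^4)(3\nu)^{p'}.
\end{align*}
In case (A), $p'=d$ and this is at most $(2+d^3)(3\gamma_3)^d$. In case (B), it is at most $(2+d^3e^{2d})(3\gamma_3)^{d/6}$. We choose $\gamma_3$ so that both are at most $e^{-50d}$ for every $d$.

For any two laws $\pi,\pi_0$ and any event $E$, we have $\pi(E)\ln(1/\pi_0(E))\le\mathrm{KL}(\pi\|\pi_0)+\ln2$. Lemma~\ref{le:info} therefore gives
\begin{align*}
\Pp^\circ(\mathcal E)\le0.02+\frac{d/50+\ln2}{50d}\le0.04.
\end{align*}

\emph{Restoring the peak.} Fix a regular $(u,W)$. The event $\mathcal E$ is determined by the rewards received before visit number $\lfloor M\rfloor+1$. By Lemma~\ref{le:member}, the reward laws under $f$ and $f^\circ$ differ only at visits. Each visit contributes at most $6\epsilon^2$ to the divergence. The divergence of the stopped histories is thus at most $6M\epsilon^2\le0.02$. By Pinsker's inequality, the two probabilities of $\mathcal E$ differ by at most $0.1$.

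Now draw $(u,W)$ from the prior conditioned on regularity, and use the mean reward $f$. Then $\mathcal E$ has probability at most $0.04/0.92+0.1<1/3$. Outside $\mathcal E$, at least $n/2$ rounds have gap at least $\epsilon$. So the expected regret is at least $\epsilon n/3$.

\emph{Several episodes.} Divide the horizon into $\Delta_T$ intervals of length at least $n$, and draw $f$ independently for each. Given the earlier intervals and its own random seed, $\mathcal A$ acts on the current interval as a deterministic rule. Since $n\ge T/(2\Delta_T)$,
\begin{align*}
\mathcal R(T,\Delta_T,\mathcal A)\ge\frac{\Delta_T\,\epsilon n}3\ge\frac{\gamma_2}{5\kappa_0}\,d\,\kappa\nu^2\sqrt{k\Delta_TT}.
\end{align*}
Cases (A) and (B) give the two stated bounds. The last claim follows from the second bound if $d\ge\ln\kappa$. If $d<\ln\kappa$, it follows from the first, because then $\min(\kappa,d)<\ln\kappa$.
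\end{proof}

Combining Theorems~\ref{th:upper} and~\ref{th:lower} with Lemma~\ref{le:kw}, we obtain the following.

\begin{corollary}
Under~\eqref{eq:range}, the minimax regret with Bernoulli rewards equals $d\kappa^{d/(d+4)}\sqrt{\min(\kappa,d)\Delta_TT}$, up to a factor polylogarithmic in $d\kappa T$. If also $\kappa\le d$ and $\Delta_T=1$, then it lies between $\gamma d\kappa^{3/2}\sqrt T$ and $6d\kappa^{3/2}\sqrt T$, and the KW recursion~\eqref{eq:kw} achieves the upper bound.
\end{corollary}

\end{document}
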